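# Optimizing the Hurwicz criterion in separable decision trees with randomly perturbed utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the Hurwicz criterion in decision trees whose probabilities are only known to lie in intervals. We ask whether exact optimization becomes easier when the utilities carry a little random noise. For *separable* trees, we give an algorithm that always returns an optimal strategy. Its expected running time is polynomial when the leaf utilities are perturbed independently, for instance by uniform noise of inverse-polynomial width. The depth, the branching, the intervals and the pessimism index are arbitrary. Without noise, we prove that the separable problem is NP-hard for every fixed index strictly between 0 and 1, even with utilities in $\{0,1\}$. For *non-separable* trees, NP-hardness survives perturbations of sufficiently small inverse-polynomial size.

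**Key words:** Sequential decision making; Imprecise probabilities; Hurwicz criterion; Smoothed analysis; Exact algorithms

## 1 Introduction

When probabilities are given by intervals, each strategy in a decision tree has a lower expected utility $L$ and an upper expected utility $U$. The Hurwicz criterion ranks strategies by $\alpha L+(1-\alpha)U$, where $\alpha$ measures the pessimism of the decision maker [6]. An optimal strategy may contain suboptimal substrategies, so ordinary backward induction does not find it.

Jeantet and Spanjaard [7] studied the resulting optimization problem. They call a tree separable when the distributions at its chance nodes can be chosen independently of one another. They proved NP-hardness for non-separable trees. For separable trees, they proposed to propagate all non-dominated vectors $(L,U)$ from the leaves, and they solved large instances with randomly drawn utilities in this way. For $0<\alpha<1$, they obtained a polynomial bound only under complete ignorance. Later work with Fargier [5] deals with the maximin criterion.

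In this model the probabilities are imprecise, yet the utilities are exact to the last digit. Does the difficulty of the problem depend on those last digits? This is a question of *smoothed analysis* [13]: an adversary chooses the instance, and the utilities are then slightly perturbed at random. We show that separable trees are NP-hard in the worst case, but can be solved exactly in expected polynomial time after an independent perturbation of each leaf utility. Non-separable trees remain hard. The distinction drawn in [7] is thus a boundary of tractability in the smoothed sense, although it is not one in the worst case. We know of no earlier smoothed analysis of this problem, and of no earlier hardness proof for the separable case.

The closest general results concern linear objectives. Beier and Vöcking [2] showed that a linear binary optimization problem has polynomial smoothed complexity exactly when it has a randomized pseudo-polynomial algorithm. Röglin and Teng [12] strengthened the conclusion to expected polynomial time. There are also polynomial bounds on the smoothed number of non-dominated solutions [1, 4, 11, 12], in which different objectives have independent coefficients. These results do not cover our problem, for three reasons:

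- The criteria $L$ and $U$ are nonlinear functions of the *same* utilities.
- There is no pseudo-polynomial algorithm unless P = NP.
- A leaf may have exponentially small probability. Even with strong noise, the two best strategies can then be exponentially close, and exponentially many vectors can be non-dominated.

Our algorithm rounds the *difference* between a strategy and a reference strategy, and then improves the reference repeatedly. We show that the rounding error shrinks along with the distance to the optimum, however small the probabilities are.

Section 2 fixes the notation and the noise model. Section 3 examines the procedure of [7] under noise. Section 4 presents the algorithm and proves the main theorem. Section 5 gives the hardness results, and Section 6 lists some remaining questions.

## 2 Multistage decision making with imprecise probabilities and perturbed utilities

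A decision tree $\mathcal T$ has $n\ge2$ nodes, each of which is a decision node, a chance node or a leaf. Leaf $\ell$ has utility $u_\ell\in[0,1]$. The children $i=1,\dots,k$ of a chance node $v$ carry rational intervals $[\underline p_i,\overline p_i]\subseteq[0,1]$, and the polytope
$$\mathcal P_v=\Big\{q:\ \underline p_i\le q_i\le\overline p_i\ \ \forall i,\ \ \sum_iq_i=1\Big\}$$
is nonempty. Except in Proposition 3, trees are separable: a *model* $Q$ is any choice of one distribution in each $\mathcal P_v$. We write $Q(v)$ for the product of the probabilities of the chance edges on the path from the root to $v$.

A *strategy* selects a child at every decision node. It *reaches* $v$ if the path to $v$ agrees with its selections. Strategies that reach the same leaves are equivalent. Let $E_v(s,Q)$ be the expected utility of $s$ under $Q$ in the subtree rooted at $v$, and put
$$L_v(s)=\min_QE_v(s,Q),\qquad U_v(s)=\max_QE_v(s,Q),\qquad r_v(s,Q)=U_v(s)-E_v(s,Q).$$
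The subscript is omitted at the root. By separability, at a chance node we have $L_v(s)=\min_{q\in\mathcal P_v}\sum_i q_iL_i(s)$ and $U_v(s)=\max_{q\in\mathcal P_v}\sum_i q_iU_i(s)$.

The case $\alpha=1$ is solved by rolling back [7]. For $\alpha<1$, maximizing the Hurwicz criterion amounts to maximizing
$$V(s)=\beta L(s)+U(s),\qquad \beta=\alpha/(1-\alpha).$$

**Optimization at one chance node.** Let $c_1,\dots,c_k$ be real numbers. The greedy rule [7, Section 2] gives a vertex $q^0$ of $\mathcal P_v$ maximizing $\sum_i q_ic_i$. It also gives a threshold $\theta\in\{c_1,\dots,c_k\}$ such that $q^0_i=\overline p_i$ if $c_i>\theta$, and $q^0_i=\underline p_i$ if $c_i<\theta$. Hence, for all $q\in\mathcal P_v$,
$$\sum_iq_ic_i=\sum_iq_i^0c_i-\rho(q),\qquad\text{where }\rho(q)=\sum_i|q_i-q^0_i|\,|c_i-\theta|. \tag{1}$$
For all real $l_1,\dots,l_k$ and $\lambda$, we also have
$$\min_{q\in\mathcal P_v}\sum_iq_il_i\ \ge\ \lambda+\sum_i\min\{\underline p_i(l_i-\lambda),\ \overline p_i(l_i-\lambda)\}. \tag{2}$$
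Equality holds when $\lambda\in\{l_1,\dots,l_k\}$ is the threshold of the greedy minimizer.

**Divergence of two strategies.** Let $d(\sigma,s;Q)$ be the sum of $Q(\ell)$ over the leaves reached by $\sigma$ but not by $s$. The leaves reached by any one strategy have total probability 1, so $d$ is symmetric in $\sigma$ and $s$. Define $d_v$ in the same way within the subtree rooted at $v$. Since utilities lie in $[0,1]$,
$$|E_v(\sigma,Q)-E_v(s,Q)|\le d_v(\sigma,s;Q). \tag{3}$$

**Encoding.** Let $N\ge n$ be the bit length of the tree, its intervals and the rational number $\alpha$, the utilities being excluded. Let $D\le2^N$ be the product of the denominators of all interval bounds. A vertex of $\mathcal P_v$ has at most one coordinate that is not at a bound. Therefore, if $Q$ uses only vertices, every $Q(\ell)$ is a multiple of $1/D$.

In Section 4, utilities are multiples of $2^{-b}$. All values $V(s)$ then lie in $[0,1+\beta]$ and are multiples of $1/Z$, where $Z$ is $2^bD$ times the denominator of $\beta$.

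**Perturbed utilities.** Fix the tree, its intervals and $\alpha$. Let $1/\tau$ be a positive integer. Random utilities are called *$\tau$-diffuse* if they are independent and
$$\Pr[u_\ell\in I]\le\frac1{4N^3}\quad\text{for every leaf $\ell$ and every closed interval $I$ of length }\tau .$$

For instance, draw the utilities independently from arbitrary densities on $[0,1]$ bounded by $\phi$, and round them down to $b$ bits. Then $\Pr[u_\ell\in I]\le\phi(\tau+2^{-b})$. These utilities are $\tau$-diffuse for $\tau=1/\lceil8\phi N^3\rceil$, provided that $2^{-b}\le\tau$. Uniform noise of width $\varepsilon$ around adversarial values corresponds to $\phi=1/\varepsilon$.

## 3 Bicriteria rolling back with perturbed utilities

The cost of the procedure of [7] is governed by the number of non-dominated vectors $(L,U)$. Noise keeps this number small when no leaf is very unlikely. The proof adapts the winner–loser argument of Beier, Röglin and Vöcking [1] (see also [11]). Their independence between the two objectives is replaced by the fact that both of ours increase with each utility.

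**Proposition 1** *Consider a separable tree whose utilities are independent, with densities on $[0,1]$ bounded by $\phi$. Suppose that, for every leaf $\ell$, the product $\underline P(\ell)$ of the lower bounds on the path to $\ell$ is positive. Then the expected number of non-dominated vectors is at most $1+\phi\sum_\ell1/\underline P(\ell)$.*

*Proof.* Fix an interval $I=(t-\varepsilon,t]$. Call it *occupied* if some non-dominated strategy $\sigma$ has $U(\sigma)\in I$ and some strategy has $U>t$. For each leaf $\ell$, define
$$\lambda_\ell=\max\{L(s'):\ s'\text{ does not reach }\ell,\ U(s')>t\},$$
$$G_\ell=\max\{U(s'):\ s'\text{ reaches }\ell,\ L(s')>\lambda_\ell\},$$
with $\max\emptyset=-\infty$.

Suppose that $I$ is occupied, and let $s$ maximize $L$ among the strategies with $U>t$. Since $\sigma$ is non-dominated, $L(\sigma)>L(s)$. By (3), some leaf $\ell$ is reached by $\sigma$ and not by $s$. For this leaf, $\lambda_\ell=L(s)$ and $U(\sigma)\le G_\ell\le t$, so $G_\ell\in I$.

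Now fix a leaf $\ell$ and all utilities except $u_\ell$. This determines $\lambda_\ell$. Raising $u_\ell$ can only enlarge the set defining $G_\ell$, and it raises $U$ on that set at rate at least $\underline P(\ell)$. Thus $G_\ell\in I$ confines $u_\ell$ to an interval of length $\varepsilon/\underline P(\ell)$. It follows that $I$ is occupied with probability at most $\varepsilon\phi\sum_\ell1/\underline P(\ell)$.

Partition $(0,1]$ into $M$ equal intervals. Almost surely, for all large $M$, the number of occupied intervals is the number of non-dominated vectors minus one. Fatou's lemma gives the result. ■

For complete binary trees, which are the shape tested in [7], this bound is polynomial whenever the lower bounds on the edges exceed a positive constant. Some condition on the probabilities is however necessary.

**Example 1** *The root is a chance node with $m$ children, whose sharp probabilities are proportional to $4^{-1},\dots,4^{-m}$. Each child is a decision node with two options. The first is a leaf with utility uniform in $[2/5,3/5]$. The second is a chance node with intervals $[0,1]$ and two leaves, whose utilities are uniform in $[0,1/5]$ and in $[4/5,1]$.*

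*At any decision node, switching to the second option lowers $L$ and raises $U$ by amounts between $1/5$ and $3/5$. Since $\frac35\sum_{j>i}4^{-j}<\frac154^{-i}$, the first node at which two strategies differ determines both comparisons, in opposite directions. Hence all $2^m$ vectors are non-dominated for every draw, although $\phi=5$. Moreover, changing the last decision alters the Hurwicz value by only $O(4^{-m})$.*

This tree is easy to solve directly. It nevertheless defeats the two usual approaches, which are to enumerate the non-dominated vectors, or to round at an absolute precision finer than the gap between the two best strategies.

## 4 Optimizing the Hurwicz criterion in separable trees with perturbed utilities

Our main result needs no condition on the probabilities.

**Theorem 1** *There is a deterministic algorithm which, given a separable tree with $b$-bit utilities in $[0,1]$, a rational $\alpha\in[0,1]$ and a parameter $\tau$, always returns an optimal strategy for the Hurwicz criterion. If the utilities are $\tau$-diffuse, its expected running time is polynomial in $N$, $b$ and $1/\tau$.*

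We may assume $\alpha<1$. We first show that a leaf is unlikely to be involved in a near-tie *at the scale of its own probability*. We then give a dynamic program that halves the distance to the optimum when no such near-tie is present. Finally, a recursion handles the near-ties that do occur.

**Critical leaves.** Given a number $W\ge\max_sV(s)$, define the nonnegative gaps
$$\gamma(s)=W-V(s),\qquad \gamma(s,Q)=\gamma(s)+r(s,Q)=W-\beta L(s)-E(s,Q).$$
A leaf $\ell$ is *critical* if, for $W=\max_sV(s)$, there are a strategy $\sigma$ reaching $\ell$, a strategy $s$ not reaching $\ell$ and a model $Q$ such that
$$\gamma(\sigma,Q)+\gamma(s)<\tfrac\tau4\,Q(\ell). \tag{4}$$
The next lemma applies the isolation argument of [2, 9] once for each scale of probability.

**Lemma 1** *Fix all utilities except $u_\ell$. The values of $u_\ell$ for which $\ell$ is critical are covered by $N+1$ intervals of length $\tau$.*

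*Proof.* Both sides of (4) are affine in the distribution at any single chance node, so we may suppose that $Q$ uses only vertices. By (4), $Q(\ell)>0$. Hence $2^{-j}\le Q(\ell)<2^{1-j}$ for some $j\in\{0,\dots,N\}$. Define
$$A_j(u_\ell)=\max\{\beta L(\sigma')+E(\sigma',Q'):\ \sigma'\text{ reaches }\ell,\ Q'(\ell)\ge2^{-j}\}.$$
Let $B$ be the maximum of $V$ over the strategies not reaching $\ell$. It does not depend on $u_\ell$.

By (4), both $A_j(u_\ell)$ and $B$ lie in $(W-\tau2^{-j-1},W]$, so $|A_j(u_\ell)-B|<\tau2^{-j-1}$. Since $L$ is nondecreasing in $u_\ell$, the function $A_j$ increases at rate at least $2^{-j}$. For each $j$, the last inequality therefore confines $u_\ell$ to an interval of length $\tau$. ■

**Improving a reference strategy.** Let $K\ge1$ be an integer and let $W\ge\max_sV(s)$. A tree is *$(K,W)$-stable* if
$$d(\sigma,s;Q)\le K\big(\gamma(\sigma,Q)+\gamma(s)\big)\qquad\text{for all }\sigma,s,Q. \tag{5}$$

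We need the following standard form of trimming (compare [8, 10], and [3] for tables on game trees that keep one coordinate exact). Two nonnegative numbers are *within a factor* $f$ if each is at most $f$ times the other.

**Lemma 2** *Consider $k$ nonempty lists of vectors in $\mathbb Q_{\ge0}^4\times\mathbb Q$, and let $1/\delta$ be a positive integer. A selection takes one vector from each list, and its total is their sum. In time polynomial in the input length and $1/\delta$, one can compute a set of selections that contains a representative of every selection. The representative's total is within a factor $1+\delta$ of the original total in each of the first four coordinates, and is at least as large in the fifth.*

*Proof.* Put $f=1+\delta/(2k)$, and divide each of the first four axes into the cells $\{0\}$ and $[f^h,f^{h+1})$, $h\in\mathbb Z$. Only polynomially many cells can contain a partial total. Process the lists one at a time. In each product of cells, keep one partial selection with the largest fifth coordinate. Adding the same nonnegative number to two totals does not increase the factor between them. The final factor is thus at most $f^k\le1+\delta$. ■

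**Lemma 3** *Given a separable tree, a strategy $s$ and an integer $K\ge1$, one can compute, in time polynomial in $N$, $b$ and $K$, a strategy $\sigma$ and a number $\widehat V\ge\max_{s'}V(s')$ with the following property. If the tree is $(K,W)$-stable and $\widehat V\ge W$, then*
$$\widehat V-V(\sigma)\le\tfrac12\big(W-V(s)\big).$$

*Proof.* Put $\delta=1/(672\,nK^2)$ and $[z]_+=\max\{z,0\}$. For every node $v$, let $c_v=U_v(s)$. At each chance node, let $q^0$, $\theta$ and $\rho$ be given by (1) for the values $c_i$ of its children. The distributions $q^0$ form a model $Q^0$ with $E_v(s,Q^0)=c_v$ for all $v$.

*Step 1: the tables.* For each node $v$ we build a table $F_v$ of pairs $(y,\sigma)$. Here $y\in[0,1]$ is a label, intended as an optimistic estimate of $U_v$, and $\sigma$ is a strategy in the subtree of $v$. A leaf has a single entry, labelled by its utility. At a decision node, we take the union of the children's tables and record the corresponding decisions.

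Let $v$ be a chance node. Let $J$ consist of $0$ and the floors and ceilings of the numbers $(1+\delta)^h$, $h\ge0$. Let $G_i$ consist of $\underline p_i$, $\overline p_i$ and those points $q_i^0\pm j/D$, $j\in J$, that lie between them. This grid has polynomial size. Every multiple $q_i$ of $1/D$ in $[\underline p_i,\overline p_i]$ lies between two grid points, possibly equal, with the following properties: they are on the same side of $q_i^0$ as $q_i$, and their distances to $q_i^0$ are within a factor $1+\delta$ of $|q_i-q_i^0|$.

A selection consists of an entry $(y_i,\sigma_i)\in F_i$ and a number $g_i\in G_i$ for every child $i$. The $g_i$ need not sum to 1. Put $z_i=y_i-c_i$. For a parameter $\lambda$, the five totals of the selection are
$$a^+=\sum_ig_i[z_i]_+,\qquad a^-=\sum_ig_i[-z_i]_++\rho(g),\qquad m^\pm=\sum_i[\pm(g_i-q_i^0)]_+,$$
$$w=\sum_i\min\{\underline p_i(L_i(\sigma_i)-\lambda),\ \overline p_i(L_i(\sigma_i)-\lambda)\}.$$

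Apply Lemma 2 once for each value $\lambda=L_i(\sigma_i)$ occurring in a child's table. Accept a resulting selection if $m^+$ and $m^-$ are within a factor $(1+\delta)^4$. An accepted selection yields a *candidate* $(y,\sigma)$, where $\sigma$ combines the $\sigma_i$, and $y$ is the point of $[0,1]$ nearest to
$$c_v+(1+\delta)a^+-(1-\delta)a^-. \tag{6}$$

Group the candidates by the sign of $y-c_v$ and, when it is nonzero, by the interval $[(1+\delta)^h,(1+\delta)^{h+1})$ containing $|y-c_v|$. Each group is merged into one entry of $F_v$. This entry consists of the largest label in the group and a strategy of the group with the largest $L_v$.

Labels at height $h$ have the common denominator $2^bD(D/\delta)^h$. They therefore have polynomial length, and the number of groups is polynomial regardless of the sizes of the children's tables. A table at a decision node is a union of at most $n$ tables of chance nodes or leaves. The construction thus takes polynomial time.

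We output the root entry $(y,\sigma)$ maximizing $\beta L(\sigma)+y$, and call this maximum $\widehat V$.

*Step 2: $\widehat V$ is an upper bound.* We show by induction that every strategy $s'$ is *covered* at $v$, meaning that some $(y,\sigma)\in F_v$ satisfies $y\ge U_v(s')$ and $L_v(\sigma)\ge L_v(s')$. Only chance nodes need an argument.

Take entries $(y_i,\sigma_i)$ covering $s'$ at the children, and a vertex $q\in\mathcal P_v$ attaining $U_v(s')$. By (1),
$$U_v(s')-c_v\le\sum_i\big(q_iz_i-|q_i-q_i^0|\,|c_i-\theta|\big).$$
The $i$th term is affine in $q_i$ on each side of $q^0_i$. We can therefore replace $q_i$ by one of the two grid points described in Step 1, say $g_i$, without decreasing that term. Choose $\lambda$ giving equality in (2) for $l_i=L_i(\sigma_i)$. This selection satisfies
$$a^+-a^-\ge U_v(s')-c_v,\qquad \lambda+w\ge L_v(s').$$

Its totals $m^+$ and $m^-$ are both within a factor $1+\delta$ of the common value $\sum_i[q_i-q_i^0]_+=\sum_i[q_i^0-q_i]_+$. Its representative is therefore accepted. The factors $1\pm\delta$ in (6) ensure that the representative has a label of at least $U_v(s')$. By (2), its strategy has $L_v\ge L_v(s')$. Merging preserves both inequalities. At the root we obtain $\widehat V\ge V(s')$.

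*Step 3: the rounding error.* For a strategy $\sigma$, write $x_v=U_v(\sigma)-c_v$. If a model $Q$ uses $q$ at the chance node $v$, put
$$\omega_v=|x_v|+\sum_iq_i|x_i|+\rho(q)+\sum_iq_i^0[-x_i]_+ .$$
Each of these four terms is at most 1. Define $\Omega_v(\sigma,Q)$ recursively. It is zero at a leaf, it equals the value of the child selected by $\sigma$ at a decision node, and it equals $\omega_v+\sum_iq_i\Omega_i$ at a chance node.

We claim that for every $(y,\sigma)\in F_v$, where $v$ has height $h$, some model $Q$ satisfies
$$[y-U_v(\sigma)]_++r_v(\sigma,Q)\le C_h\,\Omega_v(\sigma,Q),\qquad C_h=8\delta(1+\delta)^{6h}. \tag{7}$$
The proof is by induction, and again only chance nodes need an argument. Consider a candidate $(y,\sigma)$ before merging, and put $e=[y-U_v(\sigma)]_+$. We first find $Q$ such that
$$e+r_v(\sigma,Q)\le7\delta(\omega_v-|x_v|)+(1+\delta)^5C_{h-1}\sum_iq_i\Omega_i. \tag{8}$$

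If $e=0$, any model attaining $U_v(\sigma)$ will do. Suppose $e>0$. Then $y>0$, so $y$ is at most the number (6). Below the children, let $Q$ be given by the induction hypothesis, and put $e_i=[y_i-U_i(\sigma)]_+$.

At $v$, we turn $g$ into a distribution. If $m^+>m^-$, multiply the positive deviations $g_i-q_i^0$ by $m^-/m^+$. If $m^->m^+$, multiply the negative deviations by $m^+/m^-$. The resulting vector $q$ belongs to $\mathcal P_v$. The multiplier is at least $(1+\delta)^{-4}\ge1-4\delta$, so
$$q_i-4\delta q_i^0\le g_i\le(1+\delta)^4q_i\le(1+5\delta)q_i,\qquad \rho(q)\le\rho(g).$$

The function $z\mapsto z+\delta|z|$ is increasing with slope at most $1+\delta$, and $z_i\le x_i+e_i$. Hence
$$\begin{aligned}
y-c_v&\le\sum_ig_i\big(x_i+\delta|x_i|+(1+\delta)e_i\big)-(1-\delta)\rho(q)\\
&\le\sum_iq_ix_i-\rho(q)+7\delta(\omega_v-|x_v|)+(1+\delta)^5\sum_iq_ie_i .
\end{aligned}$$
By (1),
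$$c_v+\sum_iq_ix_i-\rho(q)=\sum_iq_iU_i(\sigma)=E_v(\sigma,Q)+\sum_iq_ir_i(\sigma,Q).$$
Since $y-E_v(\sigma,Q)=e+r_v(\sigma,Q)$, the induction hypothesis yields (8).

Merging raises the label of the retained strategy by at most $\delta|y-c_v|$. By the same slope bound, it replaces $e$ by at most $(1+\delta)e+\delta|x_v|$. Together with (8) and $7(1+\delta)\le8$, this proves (7).

*Step 4: stability bounds the error.* Assume (5). Let $(y,\sigma)$ be the output entry, let $Q$ satisfy (7) at the root, and put $\Gamma=\gamma(\sigma,Q)+\gamma(s)$. We abbreviate $d_v(\sigma,s;\cdot)$ to $d_v(\cdot)$.

Apply (5) to $(\sigma,s,Q)$ and to $(s,\sigma,Q^0)$. Since $\gamma(s,Q^0)=\gamma(s)$, we get
$$d(Q)\le K\Gamma,\qquad d(Q^0)\le K\Gamma.$$
We also have $r(\sigma,Q)\le\Gamma$. By (3),
$$r(s,Q)=E(s,Q^0)-E(s,Q)\le E(\sigma,Q^0)-E(\sigma,Q)+2K\Gamma\le3K\Gamma. \tag{9}$$

We show that $Q(v)\omega_v\le14K^2\Gamma$ at every chance node $v$ reached by $\sigma$. If $s$ does not reach $v$, then $Q(v)\le d(Q)\le K\Gamma$, and the bound follows from $\omega_v\le4$.

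Suppose that both strategies reach $v$. At every chance node we have
$$r_v(\sigma,Q)\ge\sum_iq_ir_i(\sigma,Q),\qquad r_v(s,Q)=\rho(q)+\sum_iq_ir_i(s,Q),\qquad d_v(Q)=\sum_iq_id_i(Q).$$
Put $\Phi_v=r_v(\sigma,Q)+r_v(s,Q)+d_v(Q)$. Applying these relations along the path to $v$ gives $Q(v)\Phi_v\le5K\Gamma$. By (3), we have $|x_v|\le\Phi_v$ and $|x_i|\le\Phi_i$. The same relations then give $\sum_iq_i|x_i|+\rho(q)\le\Phi_v$. The first three terms of $Q(v)\omega_v$ thus sum to at most $10K\Gamma$.

For the fourth term, let $Q'$ agree with $Q^0$ in the subtree rooted at $v$ and with $Q$ elsewhere. Then $r(s,Q')\le r(s,Q)$. By (3), $U_i(\sigma)\ge c_i-d_i(Q^0)$, so $[-x_i]_+\le d_i(Q^0)$. Using (5) for $(s,\sigma,Q')$ and then (9), we obtain
$$Q(v)\sum_iq_i^0[-x_i]_+\le d(Q')\le K\big(\gamma(s)+r(s,Q)+\gamma(\sigma)\big)\le4K^2\Gamma.$$
This proves the bound at $v$. Summing over $v$ gives $\Omega(\sigma,Q)\le14nK^2\Gamma$.

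*Step 5: contraction.* Since $C_h\le16\delta$ for $h\le n$, inequality (7) gives
$$X:=y-E(\sigma,Q)\le224\,\delta nK^2\,\Gamma=\Gamma/3 .$$
By definition, $X=\widehat V-W+\gamma(\sigma,Q)$. If $\widehat V\ge W$, then $\gamma(\sigma,Q)\le X$, and so $3X\le X+\gamma(s)$. Consequently $\widehat V-V(\sigma)=y-U(\sigma)\le X\le\gamma(s)/2$. ■

**The complete algorithm.** It remains to deal with critical leaves, which the algorithm does not know. As in [12], we obtain a bound in expectation by showing that several near-ties are much less likely than one. Here a near-tie cannot be made independent of the others by forcing a leaf to be reached, since the weight of that leaf still varies with the strategy. We therefore recurse only on *avoiding* leaves.

For a set $A$ of leaves, the strategies that reach no leaf of $A$ are, up to equivalence, those of a pruned tree $\mathcal T-A$, which may be empty. To obtain it, delete $A$. Then repeatedly delete each chance node that has lost a child, together with its subtree, and each decision node that has lost all its children. The strategies that reach all leaves of a given set also form a pruned tree, if there are any: one fixes the decisions on the paths to these leaves. Both operations preserve separability and do not depend on the utilities.

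Put $K=4n/\tau$ and $R=\lfloor\log_2(Z(1+\beta))\rfloor+1$. The following procedure either succeeds or reports failure.

**Procedure** $\mathrm{Solve}(A,\nu)$

1. If $\mathcal T-A$ is empty, succeed and return no strategy.
2. If $\nu\ge1$, call $\mathrm{Solve}(A\cup\{\ell\},\nu-1)$ for every leaf $\ell$ of $\mathcal T-A$. Let $S$ be the set of leaves whose call succeeds, with $S=\emptyset$ if $\nu=0$. Let $s_0$ be the best strategy returned, with $V(s_0)=-\infty$ if there is none.
3. Let $\mathcal T'$ be the tree of those strategies of $\mathcal T-A$ that reach all leaves of $S$. If there are none, return $s_0$.
4. Starting from any strategy of $\mathcal T'$, apply Lemma 3 to $\mathcal T'$ up to $R$ times, using each output strategy as the next reference. As soon as an output satisfies $\widehat V<\max\{V(\sigma),V(s_0)\}+1/Z$, return the better of $\sigma$ and $s_0$. If this never happens, fail.

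The algorithm runs $\mathrm{Solve}(\emptyset,\nu)$ for $\nu=0,1,2,\dots$ until it succeeds.

*Proof of Theorem 1.* We first check, by induction on $\nu$, that any returned strategy is optimal in $\mathcal T-A$. A strategy that avoids a leaf of $S$ has value at most $V(s_0)$. Every other strategy belongs to $\mathcal T'$ and has value at most $\widehat V$. Since values are multiples of $1/Z$, the test in line 4 certifies optimality.

Next, we show that the call succeeds whenever $S$ contains all critical leaves of $\mathcal T-A$. We may suppose that line 4 is executed. Let $W$ be the optimal value in $\mathcal T-A$. For two strategies $\sigma,s$ of $\mathcal T'$, a leaf reached by $\sigma$ and not by $s$ lies outside $S$, so it is not critical. Summing the negation of (4) over these leaves shows that $\mathcal T'$ is $(K,W)$-stable. There are two cases:

- Some output has $\widehat V<W$. Then no optimal strategy of $\mathcal T-A$ lies in $\mathcal T'$. Hence $V(s_0)=W$, and the test is passed.
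- All outputs have $\widehat V\ge W$. By Lemma 3, each round at least halves the gap of the reference. By round $R$ we have $\widehat V-V(\sigma)\le2^{-R}(1+\beta)<1/Z$, and the test is passed.

It follows that if $\mathrm{Solve}(\emptyset,\nu)$ fails, there are distinct leaves $\ell_0,\dots,\ell_\nu$ such that
$$\ell_j\text{ is critical in }\mathcal T-\{\ell_0,\dots,\ell_{j-1}\}\qquad(j=0,\dots,\nu). \tag{10}$$
In particular, the algorithm always terminates.

Suppose now that the utilities are $\tau$-diffuse, and fix a sequence of distinct leaves. The events (10) with $j\ge1$ do not depend on $u_{\ell_0}$. Conditionally on all the other utilities, Lemma 1 shows that the event with $j=0$ has probability at most
$$\frac{N+1}{4N^3}\le\frac1{2n^2}.$$
Repeating this argument for $\ell_1,\ell_2,\dots$ in the successive pruned trees bounds the probability of (10) by $(2n^2)^{-(\nu+1)}$. There are at most $n^{\nu+1}$ sequences. Hence $\mathrm{Solve}(\emptyset,\nu)$ fails with probability at most $(2n)^{-(\nu+1)}$.

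The run with parameter $\nu$ therefore takes place with probability at most $(2n)^{-\nu}$. As there are at most $n-1$ leaves, it involves at most $n^\nu$ calls. The expected total number of calls is at most $\sum_{\nu\ge0}2^{-\nu}=2$. Apart from its recursive calls, each call takes time polynomial in $N$, $b$ and $1/\tau$, by Lemma 3 and because $R=O(N+b)$. ■

The noise can also be supplied by the algorithm itself. This gives a guarantee for every separable instance.

**Corollary 1** *Given a separable tree with rational utilities $u$ in $[0,1]$, a rational $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$, a randomized algorithm computes utilities $u'$ with $\max_\ell|u'_\ell-u_\ell|\le\varepsilon$ and a strategy that is exactly optimal for $u'$. Its output is always correct, and its expected running time is polynomial in the input length and $1/\varepsilon$.*

*Proof.* We may take $\varepsilon$ to be a power of $1/2$. Let $b$ be the least integer with $2^b\ge8N^3/\varepsilon$, and let $\tau=2^{-b}$. For each leaf, choose an interval $[j\varepsilon,(j+1)\varepsilon)\subseteq[0,1]$, with $j$ an integer, whose closure contains $u_\ell$. Draw $u'_\ell$ independently and uniformly among the multiples of $\tau$ in that interval. A closed interval of length $\tau$ has probability at most $2\tau/\varepsilon\le1/(4N^3)$, so Theorem 1 applies. ■

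This is stronger than approximating the optimal value. In Example 1, a strategy whose value is within $\varepsilon$ of the optimum may act arbitrarily at all but the first $O(\log(1/\varepsilon))$ decision nodes. The strategy of Corollary 1 is within $2\varepsilon$ of the best conditional Hurwicz value at each of them.

## 5 Optimizing the Hurwicz criterion without noise or without separability

We now show that neither hypothesis of Theorem 1 can simply be dropped. Call a binary chance node a *fair coin* if both its probabilities equal $1/2$, and *vacuous* if both its intervals are $[0,1]$. Trees that use only one of these two kinds are solvable in polynomial time [7]. Mixing them is enough for hardness.

**Proposition 2** *For every fixed rational $\alpha\in(0,1)$, finding an optimal strategy for the Hurwicz criterion in a separable tree is NP-hard. This holds even if all utilities lie in $\{0,1\}$ and every chance node is a fair coin or is vacuous.*

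*Proof.* We reduce from SUBSET SUM.

INSTANCE: nonnegative integers $a_1,\dots,a_m$ and an integer $t$ with $0<t\le\sum_ia_i$.

QUESTION: is $t$ the sum of a subfamily of the $a_i$?

By adding zeros, we may suppose that $m$ is a power of 2. Let $M$ be the least power of 2 with $M\ge2\sum_ia_i$, and fix a power $\kappa$ of $1/2$ with $\kappa\le\alpha$.

For each $i$, create a decision node with two options. One is a leaf of utility $1/2$. The other is a vacuous node with leaves $1/2-a_i/M$ and $1/2+\kappa a_i/M$. Join the $m$ decision nodes by a complete binary tree of fair coins. The root is a vacuous node whose children are this tree and a leaf of utility $1/2-t/(mM)$.

Let $X$ be the sum of the $a_i$ for which a strategy takes the vacuous option. Then
$$L=\frac12-\frac{\max\{X,t\}}{mM},\qquad U=\frac12+\frac{\kappa X}{mM}.$$
An optimal strategy thus maximizes $(1-\alpha)\kappa X-\alpha\max\{X,t\}$. This function is strictly increasing for $X\le t$ and strictly decreasing for $X\ge t$. An optimal strategy therefore has $X=t$ exactly when the answer is yes.

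All utilities in this tree are dyadic numbers of polynomial length. A leaf of utility $\sum_{j=1}^h\xi_j2^{-j}$, with $\xi_j\in\{0,1\}$, can be replaced by a chain of $h$ fair coins. The $j$th coin exits to a leaf of utility $\xi_j$, and the chain ends in a leaf of utility 0. This changes neither $L$ nor $U$. ■

In [7], the subtrees of a chance node are assumed to have the same shape, a convention that we have not imposed. Hardness with utilities in $\{0,1\}$ also holds under that convention, if sharp dyadic probabilities are allowed. Start from the tree with dyadic utilities. Replace the leaf under the root by a copy of its sibling in which all leaves have that leaf's utility. Then replace each leaf of utility $x$ by a lottery giving 1 with probability $x$ and 0 otherwise.

Proposition 2 also explains why the noise is applied leaf by leaf. If only the two utility *levels* are perturbed, keeping their order, the utilities undergo an increasing affine transformation and the optimal strategies do not change.

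For non-separable trees, it suffices to observe that the reduction of [7] has a gap.

**Proposition 3** *For every fixed rational $\alpha\in[0,1)$, finding an optimal strategy for the Hurwicz criterion in a non-separable tree with $m$ decision nodes remains NP-hard when each utility is first moved arbitrarily by at most $(1-\alpha)/(3m)$.*

*Proof.* Given a 3-SAT formula with $m$ clauses, take the tree of [7, Proposition 3]. A clause is drawn uniformly, and the decision maker selects one of its literals. The literal $x_i$ pays 1 with probability $p_i$, its negation pays 1 with probability $1-p_i$, and the payoff is 0 otherwise. The parameter $p_i\in[0,1]$ is shared by all occurrences of the variable. Add a vacuous root whose other child is a leaf of utility 0, so that $L=0$ for all strategies.

A strategy that selects consistent literals has Hurwicz value $1-\alpha$. A strategy that selects two opposite literals has value at most $(1-\alpha)(1-1/m)$. The perturbation changes each value by at most a third of this gap. An optimal strategy for the perturbed utilities therefore selects consistent literals exactly when the formula is satisfiable. ■

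Drawing the perturbation as in Corollary 1, we see that an extension of Theorem 1 to non-separable trees would imply NP = ZPP.

## 6 Conclusion

We have shown that the Hurwicz criterion is NP-hard to optimize in separable decision trees for $0<\alpha<1$, and that independent noise of inverse-polynomial width on the leaf utilities makes exact optimization possible in expected polynomial time. The bicriteria procedure of [7] keeps polynomially many vectors in expectation when all lower probabilities of leaves are at least inverse-polynomial, but it can keep exponentially many otherwise.

The polynomial in Theorem 1 has a high degree, and we have not implemented the algorithm. A first question is whether rounding around a reference strategy is useful in practice. The bound $\widehat V$ is valid for any rounding precision $\delta\le1$, so coarse versions could serve in a branch and bound. A second question is whether the theorem extends to chance nodes with many children whose sets of distributions are arbitrary polytopes, since Lemma 3 relies on the interval structure through (1) and (2).
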